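# Behavioral Cloning with Unobserved Contexts: Spliced Demonstrations Remove the Latching Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

When an expert acts on a context that the learner cannot see, a sequence model trained by behavioral cloning reads its own actions as evidence and can *latch* onto a wrong guess forever. The standard remedy is on-policy training. We prove that it is enough to rearrange the demonstrations. We cut an arbitrarily small fraction of them at random, heavy-tailed times, and continue each from another demonstration that visits the same state. On every identifiable, recoverable, finite contextual MDP whose experts have bounded action ratios, ordinary cloning of this data has total regret bounded independently of the horizon. One splicing rule works for all such problems. It uses no interaction, context labels or dynamics model. We also compute the critical tail exponent that separates bounded regret from permanent latching. In the causal bandit, this gives a closed form for the phase transition that Swamy et al. (2022) found in simulation. Finally, we give a horizon-free finite-sample bound, and we show that unmodified cloning has a vanishing imitation gap when contexts drift slowly.

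## 1 Introduction

It is widely held that a learner who sees less than its expert must be trained on its own mistakes. To infer a hidden context, the learner has to condition on the history. In the demonstrations, the actions in that history come from someone who knows the context, so they are good evidence about it. At test time they come from the learner, who then confirms its own first guess. Ortega et al. (2021) call this self-delusion. Swamy et al. (2022) call it latching, observe that it appears abruptly as problem parameters vary, and argue that preventing it requires online interaction.

We show that permanent latching depends on a fragile feature of the data: within a demonstration, the context never changes. Suppose instead that the learner gives a small probability $z$ to having just entered the true context. If only its actions were informative, it would move to that context with probability about $z$. We prove that informative observations raise this to at least a constant times $z^{\theta}$, with $\theta<1$. This gap in exponents lets us make every wrong belief temporary while the right one can last forever.

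Our main result is that ***ordinary behavioral cloning, run on demonstrations of which an arbitrarily small fraction have been spliced together, has bounded total regret in identifiable, recoverable problems with overlapping experts.*** This is the same order of regret as the ideal on-policy learner.

We make three contributions.

1. We give one splicing rule that yields $O(1)$ regret on all such problems (Theorem 5.1). We add a horizon-free guarantee for maximum likelihood over a general policy class (Theorem 5.4).
2. We find the exact tail exponent at which cloning passes from bounded regret to permanent latching (Theorem 5.2), and we solve the causal bandit explicitly (Corollary 5.3).
3. We show that when contexts change at a small rate $\eta$, cloning the raw demonstrations has an imitation gap that vanishes as a power of $\eta$ (Theorem 5.5).

## 2 Related Work

Ortega et al. (2021) remove self-delusion by treating actions as interventions, which they implement with expert queries. Swamy et al. (2022) prove $o(T)$ regret for on-policy methods such as DAgger (Ross et al., 2011). Their off-policy lower bound concerns one policy on an unrecoverable problem, so it is compatible with our results. Their broader conclusion, that latching can only be prevented by interaction, fails in the class we study.

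The closest offline result is due to Vuorio et al. (2024). Given infinitely many infinite demonstrations, each visiting every state-action pair infinitely often, they estimate the dynamics of each demonstration and reconstruct the interventional policy. That is an identification theorem for a model-based procedure. Our learner only predicts the next action, and it still conditions on its own actions. Shao et al. (2025) treat more general confounding with instrumental variables and obtain a gap bound of order $T^2$. Wen et al. (2020) and Mark et al. (2026) propose empirical offline remedies for history-conditioned policies.

Foster et al. (2024) give sharp guarantees for cloning a realizable expert. A privileged expert is not realizable, and Song et al. (2025) and Zhang et al. (2026) study the resulting difficulties. Spencer et al. (2021) relate the success of cloning to the density ratio between learner and expert distributions. We bound only one-step action ratios, which by itself does not prevent latching.

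Several ingredients have precedents. Priors over change points, including heavy-tailed ones, are standard in prediction (Willems, 1996; Herbster and Warmuth, 1998; Adams and MacKay, 2007). Roboticists recombine demonstration segments (Mandlekar et al., 2023) and redraw simulator parameters within episodes (Kumar et al., 2021). Deciding whether a wrong belief is stable from the drift of a log-likelihood ratio is standard in misspecified learning (Esponda and Pouzo, 2016; Bohren and Hauser, 2021). Our threshold resembles Hajek's (1988) criterion for simulated annealing. Its latching half uses the fractional moment method from pinning models (Derrida et al., 2009).

## 3 The Latching Effect and Its Phase Transition

We consider a contextual MDP (CMDP) with countable state and action spaces $\mathcal S,\mathcal A$ and $K\ge2$ contexts. A context $c$ is drawn from a prior $p$ of full support, and $s_1$ is drawn independently of it. Transitions follow $\mathcal T_c(s'|s,a)$, rewards satisfy $r(s,a,c)\in[-1,1]$, and the expert $\pi^E$ plays $\pi_c(a|s)$. The learner sees only the history $h_t=(s_1,a_1,\dots,s_t)$.

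Let $J$ denote expected total reward over $T$ steps. The regret and the average imitation gap are
$$\mathrm{Reg}(\pi,T)=J(\pi^E)-J(\pi),\qquad \mathrm{AIG}(\pi,T)=\mathrm{Reg}(\pi,T)/T .$$
A policy is *admissible* if at every history it plays some mixture of the distributions $\pi_k(\cdot|s_t)$.

**Assumption 3.1 (Recoverability).** The expert's value functions satisfy $V^E_t(s,c)-Q^E_t(s,a,c)\le H$ for all horizons and all $t,s,a,c$.

**Assumption 3.2 (Identifiability).** There are an integer $m$ and a function $\hat c$ of $m$ consecutive transitions with the following property. In every context $c$, from every state and under every admissible policy, $\Pr(\hat c\ne c)\le1/8$.

**Assumption 3.3 (Overlap).** For some $B>1$ and all $k,c,s,a$, we have $\pi_k(a|s)\le B\,\pi_c(a|s)$.

The first assumption is the recoverability condition of Swamy et al. (2022). The second is a stronger, uniform version of their identifiability condition. The third holds for any expert with finitely many actions and uniform action noise. The learner does not know $\hat c$, $m$ or $B$.

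Under these assumptions the interventional (on-policy) posterior has bounded regret, because its error is at most twice that of a vote over repeated uses of $\hat c$. Cloning can have linear regret, as the following example shows.

**Problem 3.4 (Causal Bandit; Ortega et al., 2021).** One of $K$ arms is correct, chosen uniformly, and it alone gives reward $1$. Rewards are hidden. After each pull, the state reports whether the arm was correct, and the report is flipped with probability $\epsilon_{obs}\in(0,1)\setminus\{1/2\}$. The expert pulls a uniformly random wrong arm with probability $\epsilon_{exp}\in(0,1-1/K)$, and otherwise pulls the correct arm.

The evidence in one expert action and in one report is measured by
$$\alpha=\log\frac{(1-\epsilon_{exp})(K-1)}{\epsilon_{exp}},\qquad \ell=\Big|\log\frac{1-\epsilon_{obs}}{\epsilon_{obs}}\Big| .$$
The next three observations follow from Section 5.

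**Observation 1: The Phase Boundary Is $\alpha=\ell$.** Cloning has bounded regret if $\alpha<\ell$ and linear regret if $\alpha>\ell$.

**Observation 2: Rare Splices Remove the Latching Phase.** After an arbitrarily small fraction of the demonstrations is spliced, cloning has bounded regret for all $\alpha$ and $\ell$.

**Observation 3: The Tail of the Segment Lengths Matters.** Suppose $\alpha>\ell$ and segments of length $n$ are cut at a small rate proportional to $n^{-\beta}$. Latching returns when $\beta$ passes an explicit critical value.

## 4 A Bayesian Perspective on Escaping a Latch

### 4.1 Spliced Demonstrations

A *hazard* is a nonincreasing function $\lambda$, where $\lambda(n)$ is the probability that a segment is cut after its $n$-th step. For $\delta\in(0,1/2]$ we use
$$\lambda_\circ(n)=\delta\,n^{-1-2/\log\log(n+15)}\qquad\text{or}\qquad\lambda_\beta(n)=\delta\,n^{-\beta}\quad(\beta>1).$$
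Both are summable. A segment therefore lasts forever with probability $g=\prod_n(1-\lambda(n))>0$, and only a fraction $1-g=O(\delta)$ of the demonstrations is changed.

**Definition 4.1 (Spliced Law).** The law $M$ has a hidden context $c_t$ and a hidden age $n_t$, with $c_1\sim p$ and $n_1=1$. At step $t$ we draw $a_t\sim\pi_{c_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal T_{c_t}(\cdot|s_t,a_t)$.

- With probability $\lambda(n_t)$ there is a *cut at time $t+1$*: we set $n_{t+1}=1$ and draw $c_{t+1}\sim q_{t+1}(\cdot|s_{t+1})$.
- Otherwise $n_{t+1}=n_t+1$ and $c_{t+1}=c_t$.

Put $q_1=p$. We require a constant $\rho>0$ such that $q_t(c|s)\ge\rho$ whenever the expert in context $c$ can be in state $s$ at time $t$.

**When $\mathcal S$ is finite, $M$ can be sampled from ordinary demonstrations.** At a cut at time $t$ in state $s$, draw fresh demonstrations until one visits $s$ by time $\min(t,|\mathcal S|)$. Continue with that demonstration from its first visit. By the strong Markov property, this produces $M$ with
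$$q_t(c|s)\propto p(c)\Pr\big(\text{the expert in context }c\text{ visits }s\text{ by time }\min(t,|\mathcal S|)\big).$$
Erasing loops shows that this is positive whenever $s$ is reachable by time $t$ in context $c$. In particular, it is positive for the context of the segment being cut. It takes finitely many values, so $\rho>0$. Each spliced demonstration uses $O(1)$ original ones in expectation, uniformly in $T$.

When $\mathcal S$ is infinite, one obtains $M$ with $q_t=p$ by redrawing the context while recording the expert. The learner never acts in either construction, and cuts are not marked in the data.

The population minimizer of next-action log loss is
$$\pi^{BC}(a|h_t)=M(a_t=a\mid h_t)=\sum_k w_t(k)\,\pi_k(a|s_t),\qquad w_t(k)=M(c_t=k\mid h_t).$$
Equivalently, the clone draws a guess $k_t\sim w_t$ and acts as expert $k_t$. We deploy it in the original CMDP, where the context is fixed. It *latches* if, in some context $c$ and for some $k\ne c$, there is positive probability that $k_t=k$ for every $t$.

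### 4.2 Observations Pay Part of the Price of Escaping

Fix the true context $c$ and a history $h=h_t$ that is possible in it. We compare three laws for the infinite continuation:

- $P_h$: the expert takes over in context $c$.
- $R_h$: the clone continues in context $c$.
- $M_h$: the continuation follows $M(\cdot\mid h)$.

Let $z_t=M(c_t=c\text{ and there is no cut after }t\mid h_t)$. Bayes' rule gives $\mathrm{KL}(P_h\|M_h)\le\log(1/z_t)$. This divergence has a part due to actions and a part due to observations. The environment supplies the observations, so the clone needs luck only for the first part. The following bound shows that the second part is a fixed share of the total.

**Proposition 4.2.** Let $\Gamma=2mB^{2m}\log B$ and $\theta_0=\Gamma/(1+\Gamma)<1$. Under Assumptions 3.2 and 3.3, at every such history,
$$\mathrm{KL}(P_h\|R_h)\le\theta_0\log\frac1{z_t}+\log\frac{32m}{g\rho}.$$

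This suggests how to choose the hazard. A belief of age $n$ should be abandoned at rate about $\lambda(n)$ if it is right, and at rate at least about $\lambda(n)^{\theta_0}$ if it is wrong. We therefore want $\sum\lambda(n)<\infty=\sum\lambda(n)^{\theta_0}$. The hazard $\lambda_\circ$ has this property for every $\theta_0<1$.

## 5 An Off-Policy Solution to the Latching Effect

### 5.1 Bounded Regret

**Theorem 5.1 (Spliced Cloning Has Bounded Regret).** Suppose Assumptions 3.1–3.3 hold, and use $\lambda_\circ$ with any $\delta\in(0,1/2]$. There is a constant $C=C(K,B,m,\rho,\delta)$ such that
$$\mathrm{Reg}(\pi^{BC},T)\le CH\qquad\text{for every }T.$$
Moreover, with $\xi=1/(2+2\Gamma)$, in every context $c$ and for every $y\ge0$,
$$\Pr\Big(\sum_{t=1}^\infty(1-w_t(c))>y\Big)\le C\exp(-y^\xi).$$
Both conclusions also hold for $\lambda_\beta$ with $1<\beta<1+1/\Gamma$, with other constants $C$ and $\xi>0$.

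In words, the clone makes a finite expected number of wrong guesses over an infinite episode. Two training distributions that are arbitrarily close in total variation can thus give linear and bounded regret. All proofs are in Appendix A.

### 5.2 The Exact Threshold

Call a CMDP *positive* if $\mathcal S$ and $\mathcal A$ are finite, all action and transition probabilities are positive, and the kernels $\mathcal T_c$ are pairwise distinct. Assumptions 3.1–3.3 then hold, because all policies mix uniformly and every admissible policy visits each state-action pair at a linear rate.

Write $P_k(a,s'|s)=\pi_k(a|s)\mathcal T_k(s'|s,a)$. For $k\neq c$ and $j\ne k$, let $\phi_{ckj}(\theta)$ be the Perron eigenvalue of the matrix with $(s,s')$ entry
$$\sum_a\pi_k(a|s)\,\mathcal T_c(s'|s,a)\Big(\frac{P_j(a,s'|s)}{P_k(a,s'|s)}\Big)^{\theta}.$$
Define
$$\theta(c,k,j)=\inf\{\theta>0:\phi_{ckj}(\theta)>1\},\qquad \theta^\star=\max_{c\ne k}\ \min_{j\ne k}\ \theta(c,k,j).$$
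The number $\theta(c,k,j)$ measures how hard it is for $j$ to displace the wrong belief $k$ when the truth is $c$.

**Theorem 5.2 (Critical Tail Exponent).** Every positive CMDP has $\theta^\star<1$. For the hazard $\lambda_\beta$, the following hold.

- **(a)** Suppose $\theta(c,k,j)>0$ for all distinct $c,k,j$. If $\beta\theta^\star<1$, the conclusions of Theorem 5.1 hold for every $\delta$, with constants $C$ and $\xi>0$ that depend on the CMDP and the hazard.
- **(b)** If $\beta\theta^\star>1$, the clone latches for all sufficiently small $\delta$. Without splicing, it latches whenever $\theta^\star>0$.

The hypothesis in (a) says that while the clone holds one wrong belief, every other wrong belief loses ground on average. It is vacuous for two contexts. It also holds when the experts are distinct and the dynamics are sufficiently close to one another.

The minimum over $j$ reflects a feature of age-dependent hazards. Even a switch to another wrong context helps, because it makes the belief young and therefore easy to abandon.

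**Corollary 5.3 (Causal Bandit).** Without splicing, cloning has bounded regret if $\alpha<\ell$ and regret $\Omega(T)$ if $\alpha>\ell$. In the second case, $\theta^\star$ is the unique positive root of
$$\cosh\big((\theta+\tfrac12)\ell\big)\cosh\big((\theta-\tfrac12)\alpha\big)=\cosh\tfrac\ell2\,\cosh\tfrac\alpha2 .$$
Splicing with $\lambda_\beta$ then gives bounded regret for $1<\beta<1/\theta^\star$. It gives regret $\Omega(T)$ for $\beta>1/\theta^\star$ and small $\delta$.

The instance of Ortega et al. (2021) has $\alpha=\log6$ and $\ell=\log3$, so $1/\theta^\star\approx2.05$. Plain cloning latches there, and the hazard $\delta/n^2$ gives bounded regret.

### 5.3 Finitely Many Demonstrations

**Theorem 5.4.** In the setting of Theorem 5.1, let $\Pi$ be a finite class of history-dependent policies that contains $\pi^{BC}$. Let $\hat\pi\in\Pi$ minimize next-action log loss on $N$ independent spliced demonstrations of length $T$. Let $\gamma\in(0,1)$, and suppose $\varepsilon=\log(|\Pi|/\gamma)/N<1$. With probability at least $1-\gamma$,
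$$\mathrm{AIG}(\hat\pi,T)\le\frac{CH}{T}+C\exp\Big(-\frac{(\log(1/\varepsilon))^{\xi}}{C}\Big).$$

The required sample size is linear in $\log|\Pi|$, independent of the horizon, and quasi-polynomial in the inverse accuracy.

### 5.4 Contexts That Drift

Sometimes the environment supplies the cuts. Suppose that, both in the demonstrations and at deployment, the context is redrawn from $p$ with probability $\eta\in(0,1/2]$ after each step.

**Theorem 5.5.** Suppose Assumptions 3.2 and 3.3 hold, and Assumption 3.1 holds for the drifting environment. There is a constant $C=C(B,m,p)$ such that the clone of the unmodified demonstrations satisfies
$$\mathrm{AIG}(\pi^{BC},T)\le CH\Big(\eta+\frac1T\Big)\eta^{-\theta_0}\log^2\frac1\eta .$$

In words, the long-run gap tends to zero as $\eta\downarrow0$, even when it is a positive constant at $\eta=0$.

## 6 Conclusion

Whether a cloned sequence model latches depends on how long contexts last in its training data. Contexts that never change allow permanent errors. Slow drift makes errors temporary, and rare heavy-tailed changes make their expected number finite.

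The results have limits. Overlap cannot simply be dropped: in the causal bandit with $\epsilon_{exp}=0$, the demonstrated feedback carries no information, so the clone ignores it whatever the hazard. We assume finitely many contexts, and the general constants are large because $\Gamma$ is exponential in $m$. We have not treated equality in the thresholds or run experiments. Polynomial dependence on the accuracy in Theorem 5.4 remains open.

## A Proofs

### A.1 Preliminaries

Fix the true context $c$. We condition only on histories that are possible for the expert in $c$. By overlap, these are also the histories possible for the clone. The constant $C$ may change from line to line, but never depends on $t$, $T$ or the history.

Write $\bar\pi_t$ and $\bar{\mathcal T}_t$ for the laws under $M$ of $a_t$ given $h_t$, and of $s_{t+1}$ given $(h_t,a_t)$. Put
$$\eta_t=M(n_t=1\mid h_t),\qquad x_t=M(c_t\ne c\text{ or }n_t=1\mid h_t).$$
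Thus $x_t\ge\max\{\eta_t,1-w_t(c)\}$. We use four facts.

On the event defining $z_t$, the continuation has law $P_h$. Hence
$$M_h\ge z_tP_h.\tag{1}$$

A segment of any age survives forever with probability at least $g$. Hence
$$z_t\ge g\,w_t(c)\ge g\rho\,\eta_t.\tag{2}$$

For $t\ge2$ we have $\eta_t=\mathbb E_M[\lambda(n_{t-1})\mid h_t]$ and $\lambda(n_t)\le\mathbf 1\{n_t=1\}+\lambda(n_{t-1})$. So $\mathbb E_M[\lambda(n_t)\mid h_t]\le2\eta_t$, which is also true at $t=1$. It follows that
$$M(n_t\le d\mid h_t)\le\frac{2\eta_t}{\lambda(d)},\qquad M(\text{a cut in }(t,t+m]\mid h_t)\le2m\eta_t.\tag{3}$$

Finally, overlap gives
$$\frac1B\le\frac{\bar\pi_t(a)}{\pi_c(a|s_t)}\le1+Bx_t\le e^{Bx_t}.\tag{4}$$

We measure error with the increasing concave function
$$\psi(x)=\min_{l\in\{2,3,\dots\}}D_l\,x^{1-1/l},\qquad D_l=\exp(2^l-4).$$
It satisfies $x\le\psi(x)\le1$ on $[0,1]$.

Both hazards are decreasing on $[1,\infty)$ and satisfy $\lambda(i/v)\le v^C\lambda(i)$ for $1\le v\le i$. For every constant $C$ they also satisfy
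$$\sum_{i\ge2}\psi\big(C\lambda(i)\log i\big)<\infty.\tag{5}$$
For $\lambda_\beta$, take a fixed $l$ with $\beta(1-1/l)>1$. For $\lambda_\circ$, take $l=\lfloor\log\log i\rfloor$. Then $D_l\le\exp((\log i)^{0.7})$, and the $i$-th term is at most $i^{-1-(1-o(1))/\log\log i}$, which is summable.

### A.2 Escaping from an Arbitrary History

*Proof of Proposition 4.2.* Define
$$I_A=\mathbb E_{P_h}\sum_{u\ge t}\mathrm{KL}(\pi_c\|\bar\pi_u),\qquad I_O=\mathbb E_{P_h}\sum_{u\ge t}\mathrm{KL}(\mathcal T_c\|\bar{\mathcal T}_u).$$
The chain rule and (1) give
$$I_A=\mathrm{KL}(P_h\|R_h),\qquad I_A+I_O=\mathrm{KL}(P_h\|M_h)\le\log(1/z_t).\tag{6}$$

Let $z_*=g\rho/(32m)$. Consider the next $m$ transitions from a history $h_u$ with $z_u<z_*$. By (2), (3) and identifiability,
$$M(\hat c=c\mid h_u)\le w_u(c)+2m\eta_u+\tfrac18<\tfrac14 .$$
The clone is admissible, so $R(\hat c=c\mid h_u)\ge7/8$. The two laws of this block, which use the kernels $(\bar\pi,\mathcal T_c)$ and $(\bar\pi,\bar{\mathcal T})$, are therefore at total variation distance at least $1/2$.

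Now replace $\bar\pi$ by $\pi_c$ in both laws. This multiplies their difference on each path by $\prod\pi_c/\bar\pi\ge B^{-m}$. So the laws with kernels $(\pi_c,\mathcal T_c)$ and $(\pi_c,\bar{\mathcal T})$ are at distance at least $B^{-m}/2$. Pinsker's inequality gives
$$\mathbb E_{P_{h_u}}\sum_{i=u}^{u+m-1}\mathrm{KL}(\mathcal T_c\|\bar{\mathcal T}_i)\ge\tfrac12B^{-2m}.$$

Let $\tau$ be the first $u\ge t$ with $z_u\ge z_*$. Summing over those blocks starting at $t,t+m,\dots$ that start before $\tau$, we get
$$\mathbb E_{P_h}(\tau-t)\le2mB^{2m}I_O.\tag{7}$$
Each step before $\tau$ contributes at most $\log B$ to $I_A$. By (6) applied at $h_\tau$, the remaining steps contribute at most $\log(1/z_*)$. Therefore
$$I_A\le\Gamma I_O+\log(1/z_*)\le\Gamma\big(\log(1/z_t)-I_A\big)+\log(1/z_*).$$
Rearranging proves the claim. ∎

**Lemma A.1.** $\ \mathbb E_{P_h}\sum_{u\ge t}\psi(x_u)\le C\log(e/z_t)$.

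*Proof.* By (6) and (7), the steps before $\tau$ contribute at most $C\log(1/z_t)$. We condition on $h_\tau$ and show that the rest contribute at most $C$.

We first bound the probability of a cut under $M$. The successive waiting times for cuts after $\tau$ are independent. Each is finite with probability at most $1-g$, and equals $i$ with probability at most $\lambda(i)$. If $v$ of them sum to $i$, then one is at least $i/v$. Hence
$$M(\text{a cut at }\tau+i\mid h_\tau)\le\sum_{v=1}^iv\,\lambda(i/v)(1-g)^{v-1}\le C\lambda(i).$$

Let $u=\tau+i$ and $b=\lceil4\log(1/\lambda(i))\rceil=O(\log i)$. Take $i$ large enough that $bm\le i/2$. Let $F=\{c_u=c,\ n_u>1\}$. Predict that $F$ occurs if $\hat c=c$ on more than half of the $b$ blocks between times $u-bm$ and $u$.

If there is no cut in $(u-bm,u]$, each block is decoded wrongly with conditional probability at most $1/8$. By Hoeffding's inequality, the prediction is then wrong with probability at most $e^{-b/4}$. Its total error under $M$ is thus at most $C\lambda(i)\log i$.

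This error bounds the expected conditional variance of $\mathbf 1_F$ given $h_u$, which is $\mathbb E_M[x_u(1-x_u)]$. The event defining $z_\tau$ is contained in $F$, so
$$z_*\,\mathbb E_P[x_u]\le\mathbb E_M[\mathbf 1_F\,x_u]=\mathbb E_M[x_u(1-x_u)]\le C\lambda(i)\log i.\tag{8}$$
Jensen's inequality and (5) complete the proof. ∎

**Lemma A.2.** $\ R_h\big(\sum_{u\ge t}\psi(x_u)\le C\log^2(e/z_t)\big)\ge z_t^{\theta_0}/C$.

*Proof.* Let $I$ be the upper bound in Proposition 4.2. Let $E$ be the event that the sum is at most $I+2$ times the bound in Lemma A.1. Markov's inequality gives $P_h(E)\ge(I+1)/(I+2)$. Data processing gives
$$I\ge P_h(E)\log\frac1{R_h(E)}-\log2.$$
Hence $R_h(E)\ge e^{-I-2}$. ∎

### A.3 From Escape to Bounded Regret

Lemma A.2 is weak when $z_t$ is small. We now show that $z_t$ is unlikely to become small before many errors have been made.

Call $h_t$ *$d$-fresh* if $M(c_t\ne c,\ n_t>d\mid h_t)\le1/2$. At such a history, either $w_t(c)\ge1/4$ or $M(n_t\le d\mid h_t)\ge1/4$. By (2) and (3),
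$$z_t\ge z(d):=g\rho\lambda(d)/8.\tag{9}$$
Let $\Lambda_t=\sum_{u<t}\psi(x_u)$, and let $R$ be the clone's law from the start of the episode.

**Lemma A.3.** Suppose there is $\omega\in(0,1)$ such that, for every integer $d\ge2$ and every $d$-fresh history $h=h_t$,
$$R_h\Big(\sum_{u\ge t}\psi(x_u)\le C\log^2d\Big)\ge d^{-\omega}/C.\tag{10}$$
Then $R(\Lambda_\infty>y)\le C_\xi\exp(-y^\xi)$ for every $0<\xi<1-\omega$.

*Proof.* We may assume $y$ is large. Put $d=\lceil y\log^2y\rceil$, and let $\zeta$ be the first time at which the history is not $d$-fresh.

**Step 1: Freshness is unlikely to fail early.** We show that
$$R(\zeta<\infty,\ \Lambda_\zeta\le y)\le e^{-y}.\tag{11}$$
Let $L^k_{u,t}=\prod_{i=u}^{t-1}(P_k/P_c)(a_i,s_{i+1}|s_i)$. By Bayes' rule and (1) at $h_u$,
$$M\big(n_u=1,\ c_u=k,\ \text{no cut in }(u,t]\mid h_t\big)\le\eta_uL^k_{u,t}/z_u .$$
If $\zeta=t$, these probabilities sum to more than $1/2$ over $u\le t-d$ and $k\ne c$. Also, $z_u\ge z(d)$ for all $u<\zeta$. So on $\{\zeta=t\}$,
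$$\sum_{u\le t-d}\ \sum_{k\ne c}\frac{2x_uL^k_{u,t}}{z(d)}>1 .$$
Let $l_u$ attain the minimum in $\psi(x_u)$, and raise each term to the power $1-1/l_u$. The sum remains at least $1$, since either some term is at least $1$ or no term decreases. Thus, on $\{\zeta=t\}$,
$$1\le\frac2{z(d)}\sum_{u\le t-d}\ \sum_{k\ne c}\frac{\psi(x_u)}{D_{l_u}}\,(L^k_{u,t})^{1-1/l_u}.\tag{12}$$

Consider the $m$-step expert laws in contexts $c$ and $k$ from a common state. Splitting paths according to whether $\hat c=c$ and applying Cauchy–Schwarz gives $\sum\sqrt{P_cP_k}\le2\sqrt{1/8}=2^{-1/2}$. Jensen's inequality then gives $\sum P_c^{1/l}P_k^{1-1/l}\le2^{-1/l}$. For an incomplete block this sum is at most $1$.

On $\{\Lambda_t\le y\}$, (4) bounds the density of $R$ with respect to $P$ over steps $u,\dots,t-1$ by $e^{By}$. Consequently,
$$\mathbb E_R\big[(L^k_{u,t})^{1-1/l_u}\mathbf 1\{\Lambda_t\le y\}\mid h_u\big]\le\mathbf 1\{\Lambda_{u+1}\le y\}\,e^{By}\,2^{-\lfloor(t-u)/m\rfloor/l_u}.$$
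The last factor sums over $t\ge u+d$ to at most $Cl_u2^{-d/(ml_u)}$. Treating the cases $2^l\le d$ and $2^l>d$ separately shows that
$$\max_{l\ge2}\ l\,2^{-d/(ml)}/D_l\le Ce^{-d/(C\log d)}.$$
Finally, $\sum_u\psi(x_u)\mathbf 1\{\Lambda_{u+1}\le y\}\le y$.

Multiply (12) by $\mathbf 1\{\Lambda_t\le y\}$, sum over $t$, and take expectations. The probability in (11) is at most
$$C\,y\,z(d)^{-1}\exp\Big(By-\frac{d}{C\log d}\Big).$$
Since $d/\log d\sim y\log y$ and $z(d)^{-1}$ is at most polynomial in $d$, this proves (11).

**Step 2: Repeated attempts.** Let $b=C\log^2d$ be the threshold in (10). Set $\sigma_0=1$, and let $\sigma_{i+1}$ be the first $t$ with $\Lambda_t-\Lambda_{\sigma_i}>b$. Then $\Lambda_{\sigma_i}\le i(b+1)$.

Put $v=\lfloor y/(b+1)\rfloor$. If $\Lambda_\infty>y$, then $\sigma_0,\dots,\sigma_v$ are all finite. Outside the event in (11), the history is $d$-fresh at each of these times. From a fresh $h_{\sigma_i}$, (10) gives $\sigma_{i+1}=\infty$ with probability at least $d^{-\omega}/C$. Hence
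$$R(\Lambda_\infty>y)\le e^{-y}+\exp(-v\,d^{-\omega}/C).$$
Since $v\,d^{-\omega}=y^{1-\omega-o(1)}$, the lemma follows. ∎

*Proof of Theorem 5.1.* Lemma A.2 and (9) give (10). For $\lambda_\circ$ we may take any $\omega\in(\theta_0,1)$, and for $\lambda_\beta$ we may take $\omega=\beta\theta_0<1$. Lemma A.3 gives the tail bound, because $1-w_t(c)\le\psi(x_t)$.

With probability $w_t(c)$ the clone draws its action from $\pi_c$, which has zero expected advantage. The performance difference identity therefore gives
$$\mathrm{Reg}(\pi^{BC},T)=\sum_{t\le T}\mathbb E\big[V^E_t(s_t,c)-Q^E_t(s_t,a_t,c)\big]\le H\,\mathbb E\sum_t(1-w_t(c))\le CH.\quad∎$$

### A.4 The Exact Threshold

*Proof of Theorem 5.2.* For $k\ne c$, let $W$ be the law of expert $k$ acting in context $c$. Put
$$\tilde L^j_{u,t}=\prod_{i=u}^{t-1}(P_j/P_k)(a_i,s_{i+1}|s_i).$$
For each $\theta$, the Perron–Frobenius theorem gives
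$$\mathbb E_W\big[(\tilde L^j_{u,t})^\theta\mid h_u\big]\le C\,\phi_{ckj}(\theta)^{t-u}.\tag{13}$$

The function $\log\phi_{ckj}$ is convex, analytic, and zero at $0$. It is also unbounded as $\theta\to\infty$. Indeed, $\log(P_j/P_k)$ has positive stationary mean under $P_j$, so some cycle of transitions has likelihood ratio above $1$. It follows that $\phi_{ckj}<1$ on $(0,\theta(c,k,j))$ and $\phi_{ckj}>1$ beyond $\theta(c,k,j)$.

For $j=c$ and $\theta=1$, the row sums of the matrix are $\sum_a\pi_c\sum_{s'}\mathcal T_c^2/\mathcal T_k\ge1$. The inequality is strict in some row. So $\phi_{ckc}(1)>1$, and $\theta^\star<1$.

**Part (a).** We verify (10). Choose $\theta>\theta^\star$ and $\epsilon>0$ such that $\omega=(\beta+\epsilon)\theta+2\epsilon<1$. Let $h_t$ be $d$-fresh.

Lemma A.2 covers the cases where $d$ is bounded or $w_t(c)\ge1/4$. So assume $d$ is large and that some $k\ne c$ has
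$$M(c_t=k,\ n_t\le d\mid h_t)\ge\frac1{4K}.$$
Choose $j\ne k$ with $\theta(c,k,j)<\theta$, and let $\mu=(\log\phi_{ckj})'(\theta)>0$. Define
$$m_2=\lceil(\beta+\epsilon)\log d/\mu\rceil,\quad m_1=\lceil C_1\log d\rceil,\quad t_1=t+m_1,\quad t_2=t_1+m_2,$$
where the constant $C_1$ is chosen below.

*Two events under $W$.* By the hypothesis of (a), (13) and a union bound, there are $C_2,\mu_1>0$ such that the event
$$F_1=\{\tilde L^i_{t,u}\le C_2e^{-\mu_1(u-t)}\text{ for all }i\notin\{c,k\}\text{ and }t\le u\le t_1\}$$
has probability at least $1/2$. One-step ratios are bounded. So if $C_1$ is large enough, $F_1$ also implies $\tilde L^i_{t,u}\le1/d$ for these $i$ and all $t_1\le u\le t_2$.

Let $F_2=\{\tilde L^j_{t_1,t_2}\ge d^\beta\}$. From every initial state, the empirical mean of a function of a finite irreducible chain satisfies a large deviation principle whose rate is the Legendre transform of the log Perron eigenvalue (Dembo and Zeitouni, 1998, Theorem 3.1.2). We apply this to the chain of transitions. The rate at $\mu$ is $\theta\mu-\log\phi_{ckj}(\theta)\le\theta\mu$, and $F_2$ holds whenever the mean log ratio exceeds $\beta\mu/(\beta+\epsilon)$. By the Markov property,
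$$W(F_1\cap F_2\mid h_t)\ge\tfrac12d^{-(\beta+\epsilon)\theta-\epsilon}.\tag{14}$$

*On these events $z$ becomes large.* Let $\tau'$ be the first $u\ge t$ with $z_u\ge d^{-\epsilon}$. Let $G_u=\{c_t=k,\text{ no cut in }(t,u]\}$. For $u<\tau'$ with $t\le u\le t_2$, we split the complement of $G_u$ into three parts and bound their posterior probabilities given $h_u$.

1. There is a cut in $(t,u]$. Then $n_u\le m_1+m_2$, so by (2) and (3) the probability is at most $Cd^{-\epsilon}\log^\beta d$.
2. There is no cut and $c_t=c$. By (2), the probability is at most $d^{-\epsilon}/g$.
3. There is no cut and $c_t=i\notin\{c,k\}$. Comparing with $G_u$, the probability is at most $(4K/g)\tilde L^i_{t,u}$.

On $F_1$, these bounds sum over $u$ to at most a constant $C_3$. At $u=t_2$ they total at most $1/2$.

Suppose that $F_1\cap F_2$ holds and $\tau'>t_2$. Let $G'$ be the event that $c_t=k$, that $n_t\le d$, and that the only cut in $(t,t_2]$ occurs at $t_1$ and selects $j$. Then
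$$\frac{M(G'\mid h_{t_2})}{M(G_{t_2}\mid h_{t_2})}\ge\frac{g^2\rho}{4K}\,\lambda(d+m_1)\,\tilde L^j_{t_1,t_2}\ge\frac1C .$$
The denominator is at least $1/2$, so this contradicts item 1 for large $d$. Therefore $F_1\cap F_2$ is contained in
$$F=\Big\{\tau'\le t_2,\ \sum_{t\le u<\tau'}(1-w_u(k))\le C_3\Big\}.$$

*Returning to the clone.* The event $F$ is determined at time $\tau'$. By overlap and the weighted AM–GM inequality,
$$\bar\pi_u/\pi_k\ge w_u(k)+(1-w_u(k))/B\ge B^{-(1-w_u(k))}.$$
Hence $R_h(F)\ge B^{-C_3}W(F\mid h_t)$.

On $F$, the steps before $\tau'$ contribute $O(\log d)$ to the sum in (10). By Lemma A.2 at $h_{\tau'}$, the remaining steps contribute at most $C\log^2d$ with probability at least $d^{-\epsilon}/C$. Together with (14), this proves (10). Lemma A.3 and the performance difference identity finish part (a).

**Part (b).** Choose $c\ne k$ attaining $\theta^\star$, and fix $\theta\in(1/\beta,\theta^\star)$. Let $\nu_t$ be $M(h_t,n_t=1)$ divided by the probability of $h_t$ for the expert in context $k$. Then $\nu_1=1$. Decomposing by the start of the last segment, with $\tilde L^k\equiv1$, gives
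$$\nu_t\le\sum_{u<t}\sum_j\nu_u\,\lambda(t-u)\,\tilde L^j_{u,t}\quad(t\ge2),\qquad 1-w_t(k)\le\frac1{g\,p(k)}\sum_{u\le t}\sum_{j\ne k}\nu_u\tilde L^j_{u,t}.$$

Raise the first inequality to the power $\theta<1$ and use (13). The sums $S_T=\sum_{t\le T}\mathbb E_W\nu_t^\theta$ satisfy
$$S_T\le1+C\delta^\theta\Big(\sum_nn^{-\beta\theta}\Big)S_T,$$
where $C$ does not depend on $\delta$. For small $\delta$, this gives $S_T\le2$ for all $T$.

Since $\phi_{ckj}(\theta)<1$ for every $j\ne k$, the second inequality now gives $\sum_t\mathbb E_W(1-w_t(k))^\theta<\infty$. Every $w_t(k)$ is positive, so $\prod_tw_t(k)>0$ almost surely under $W$. Thus
$$\Pr(k_t=k\text{ for all }t)=\mathbb E_W\prod_tw_t(k)>0 .$$
Without splicing, $\nu_t=0$ for $t\ge2$, and the same argument works with any $\theta\in(0,\theta^\star)$. ∎

*Proof of Corollary 5.3.* Let $p_0=\epsilon_{exp}/(K-1)$. Encode the report as $o=\pm1$, with probability proportional to $e^{\ell o/2}$ on the correct arm and to $e^{-\ell o/2}$ on a wrong arm. Then
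$$\log(P_j/P_k)=(\alpha+\ell o)\big(\mathbf 1\{a=j\}-\mathbf 1\{a=k\}\big).$$
Summing over $a$ and $o$ gives
$$\phi_{ckc}(\theta)-1=p_0\Big[\frac{\cosh((\theta+\frac12)\ell)}{\cosh(\ell/2)}\big(e^{\theta\alpha}+e^{(1-\theta)\alpha}\big)-1-e^\alpha\Big].$$
The zeros of this expression are the roots of the stated equation. Its derivative at $0$ has the sign of $\ell\tanh(\ell/2)-\alpha\tanh(\alpha/2)$. So there is a positive root exactly when $\alpha>\ell$.

For $j\notin\{c,k\}$, arm $j$ gives stochastically smaller reports than arm $c$. Hence $\phi_{ckj}\le\phi_{ckc}$ on $[0,\infty)$, and $\theta(c,k,j)\ge\theta(c,k,c)$. When $\alpha>\ell$, both parts of Theorem 5.2 therefore apply. The regret equals $p_0(e^\alpha-1)\sum_{t\le T}\Pr(k_t\ne c)$, so latching makes it linear.

Now let $\alpha<\ell$, with no splicing, and put $D=\ell\tanh(\ell/2)$. For $j\ne c$, the process $\log(w_t(c)/w_t(j))$ has bounded increments with conditional mean
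$$\bar\pi_t(c)(\alpha+D)-\bar\pi_t(j)(\alpha-D)\ge p_0\big[\alpha+D-e^\alpha(\alpha-D)_+\big].$$
The right side is positive because $D>\alpha\tanh(\alpha/2)$. By Azuma's inequality, $\mathbb E(1-w_t(c))$ decays exponentially, so the regret is bounded. ∎

### A.5 Finite Samples and Drift

*Proof of Theorem 5.4.* For $\pi\in\Pi$, let $M^\pi$ be the $T$-step law with kernels $(\pi,\bar{\mathcal T})$, and put $\Delta_\pi=\sum(\sqrt{M^\pi}-\sqrt M)^2$. The transition terms cancel in $M^\pi/M$.

Apply Markov's inequality to the square root of the sample likelihood ratio. It shows that $\pi$ fits the data at least as well as $\pi^{BC}$ with probability at most $e^{-N\Delta_\pi/2}$. By a union bound, with probability at least $1-\gamma$,
$$\mathrm{TV}(M,M^{\hat\pi})\le\sqrt{\Delta_{\hat\pi}}\le\sqrt{2\varepsilon}.$$

Let $\hat R$ be the law of $\hat\pi$ in context $c$. On every trajectory with $R>0$ we have $R-\hat R=(R/M)(M-M^{\hat\pi})$. By (1), (2) and (4), $R/M\le e^{By}/(g\rho)$ on $\{\Lambda_{T+1}\le y\}$. Lemma A.3 then gives
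$$\mathrm{TV}(R,\hat R)\le Ce^{-y^\xi}+\frac{e^{By}}{g\rho}\sqrt{2\varepsilon}.$$
Take $y=\log(1/\varepsilon)/(4B)$. The average rewards of $\hat\pi$ and $\pi^{BC}$ differ by at most $2\,\mathrm{TV}(R,\hat R)$ in each context, and Theorem 5.1 completes the proof. ∎

*Proof of Theorem 5.5.* The demonstrations have law $M$ with $\lambda\equiv\eta$, $q_t=p$ and $\rho=\min_cp(c)$. Condition on the deployed context sequence, which the learner's actions do not affect. Divide time into epochs of at most $\lfloor1/\eta\rfloor$ steps on which the context is constant. This can be done with at most $1+3\eta T$ epochs in expectation.

Fix an epoch with context $c$ whose last transition leads to time $t'$. Stop all continuation laws at $t'$, and redefine
$$z_t=M(c_t=c,\text{ no cut in }(t,t']\mid h_t).$$
Since $(1-\eta)^{1/\eta}\ge1/4$, facts (1)–(4) hold with $g=1/4$ at every history the clone can reach. In particular, $z_t\ge\rho\eta/4$. The arguments of Section A.2 apply with two changes.

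- In Proposition 4.2, cap $\tau$ at $t'$. At most one block is incomplete. So (7) gains an additive $m$, and the proposition gains an additive $m\log B$.
- In Lemma A.1, replace $\psi(x)$ by $x$ and use $b=\lceil4\log(1/\eta)\rceil$ blocks. A cut falls in these blocks with probability at most $bm\eta$. So (8) becomes $\mathbb E_P[x_u]\le C\eta\log(1/\eta)$ for $u\ge\tau+bm$. The expected sum over the rest of the epoch is then at most $C\log(1/\eta)$.

The proof of Lemma A.2 now applies from any history in the epoch. With probability at least $\eta^{\theta_0}/C$, the remaining sum of the $x_u$ is at most $b'=C\log^2(1/\eta)$.

Restart this estimate whenever a further $b'$ has accumulated, as in Step 2 of Lemma A.3. The expected number of attempts is at most $C\eta^{-\theta_0}$, and each contributes at most $b'+1$. Summing over epochs and applying the performance difference identity proves the theorem. ∎
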